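# No choice of activation functions lowers the width exponent of AUC optimization with extreme learning machines

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We bound the true multi-class AUC of a random hidden layer when every neuron may have its own arbitrary activation function.
- With $d$ irrelevant attributes and somewhat fewer than $d^{\ell+1}$ neurons, every output is distributed like a random polynomial of degree $\ell$.
- A standard ELM realizes degree $\ell$ with slightly more than $d^{\ell}$ neurons, so the thresholds are sharp up to logarithms.
- The width exponent of optimal AUC and the limiting ROC convex hull are determined exactly.

**Abstract**

Extreme learning machines (ELM) optimize the area under the ROC curve (AUC) over a random hidden layer. We study how wide this layer must be. Lower bounds for regression do not answer the question, because AUC ignores the scale of the scores. We consider arbitrarily distributed classes on $r$ informative attributes, accompanied by $d$ irrelevant Gaussian attributes. Each neuron may apply its own measurable function, chosen with full knowledge of the problem, to a bounded number of random projections. We prove that with at most $d^{\ell+1}/\mathrm{polylog}(d)$ neurons, the conditional law of every output is close in Kolmogorov distance to that of a random polynomial of degree $\ell$ in the informative attributes. No continuity, moment, margin or norm condition is needed. It follows that the width needed for optimal multi-class AUC is $d^{\kappa+o(1)}$, where $\kappa$ is the least degree at which polynomials rank optimally. Ordinary activation functions attain this exponent, and no design of the neurons improves it.

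*Keywords:* Extreme learning machine, Multi-class AUC, Random features, Polynomial threshold functions, Anti-concentration

## 1. Introduction

AUC is a standard criterion for imbalanced data, and the measure $AUC_M$ of Hand and Till [2] extends it to several classes. Yang et al. [1] minimized a square surrogate of $AUC_M$ over the output weights of an ELM. They bounded the excess surrogate risk by a sample error plus an approximation error, and left the latter unevaluated. Later work proved consistency of surrogates over all measurable scores [3]. Neither result tells us what AUC a random layer of given width can deliver.

Random layers are universal approximators [4]. They attain good rates for smooth targets in fixed dimension [5, 6], and they separate classes once they are wide enough [7]. In high dimension, strong lower bounds are known for the square loss [8–10]. The closest work is that of Ghorbani et al. [11]. They showed that, for one square-integrable activation and a width between $d^{\ell}$ and $d^{\ell+1}$, the best square loss is that of polynomials of degree $\ell$.

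Such bounds do not transfer to AUC. A single sigmoid neuron is a hard regression target for random features, yet its ranking is linear. More generally, a score can rank well while almost all of its $L^2$ norm sits on a negligible set. Kamath et al. [9] point out that extending their technique to the zero-one loss would settle a long-standing question in circuit complexity.

A second difficulty is that ELM theory allows almost any activation, including discontinuous ones. With as many generic neurons as attributes, an informative attribute $t_1$ is a linear combination $\sum_j c_jZ_j$ of the pre-activations. The sum of the fractional parts of the $c_jZ_j$ then equals $t_1$ modulo 1. Thus irregular neurons can preserve information that smooth neurons wash out, and one might hope that suitably designed neurons turn it into a better ranking.

We show that they cannot improve the width exponent. Our contributions are the following.

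- A standard ELM with $n_h\gg d^{\ell}$ neurons realizes every polynomial score of degree $\ell$ (Theorem 1). This is a variant of the upper bound in [11].
- If $n_h\le d^{\ell+1}/\log^{2\ell+7}d$, every sum of arbitrary functions of the random projections is distributed like a random polynomial of degree $\ell$ (Theorem 2). This is the main result. It covers learned activations, maxout neurons, and additive ensembles of arbitrary learners on random projections of bounded dimension, in the spirit of [12].
- We deduce the exact width exponent of optimal $AUC_M$ and the limiting ROC convex hull (Theorem 3).

Section 2 fixes the model. Section 3 proves the positive result and Section 4 the barrier. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $I[\cdot]$ for an indicator and $\gamma$ for the standard Gaussian measure. The polynomials of degree at most $\ell$ form the space $\mathcal P_\ell$. Norms $\|\cdot\|_1,\|\cdot\|_2$ and orthogonality of functions refer to $\gamma$. Limits are taken as $d\to\infty$, and constants may depend on all parameters held fixed. A probability is *negligible* if it is smaller than every power of $1/d$.

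### 2.2. Multi-class AUC

An instance is a pair $(t,x)\in\mathbb R^r\times\mathbb R^d$. In class $i\in\{1,\dots,n_c\}$, the informative part $t$ has an arbitrary fixed law $\mathcal D_i$. The irrelevant part $x\sim N(0,I_d)$ is independent of $t$ and of the label.

For two laws $\mathcal D_\pm$ and a score $s$, let $s_\pm$ be the scores of independent instances from them. Then
$$AUC(s)=\mathbb P(s_+>s_-)+\tfrac12\mathbb P(s_+=s_-).$$
The measure $AUC_M(s_1,\dots,s_{n_c})$ is the average over $i$ of $AUC(s_i)$, with $\mathcal D_+=\mathcal D_i$ and $\mathcal D_-$ the uniform mixture of the other classes. Weighting this mixture by the class priors gives $AUC_{macro}$ [1, Theorem 2]. All our results hold for either measure.

Let $\eta=d\mathcal D_+/d(\mathcal D_++\mathcal D_-)$. Draw $t,t'$ independently from $(\mathcal D_++\mathcal D_-)/2$, with scores $s,s'$. The usual excess risk formula [13] reads
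$$AUC^*-AUC(s)=4\int_0^1\mathbb E\Big[I[\eta(t)>\theta\ge\eta(t')]\big(I[s<s']+\tfrac12I[s=s']\big)\Big]d\theta ,\tag{1}$$
where the star denotes the Bayes value. It also holds when the score is randomized independently for each instance.

Define
$$\delta_\ell=AUC_M^*-\sup_{p_1,\dots,p_{n_c}\in\mathcal P_\ell}AUC_M\big(p_1(t),\dots,p_{n_c}(t)\big).$$
The *ranking degree* $\kappa$ is the least $\ell$ with $\delta_\ell=0$, or $\infty$ if there is none.

### 2.3. ELM and an enlarged hypothesis space

Fix $k\ge1$ and a centered subgaussian variable $\xi$ of variance 1. Neuron $j\le n_h$ has matrices $W_j\in\mathbb R^{k\times d}$ and $U_j\in\mathbb R^{k\times r}$. All their entries are independent copies of $\xi/\sqrt d$. The neuron receives
$$Z_j(t)=W_jx+U_jt\in\mathbb R^k .$$
We study the space
$$\mathcal A=\Big\{s(t,x)=\sum_{j=1}^{n_h}g_j(Z_j(t)):\ g_j:\mathbb R^k\to\mathbb R\text{ Borel}\Big\}.$$
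The $g_j$ may depend on the weights, on $d$ and on the class laws. They absorb all biases, input scales and output weights.

A standard ELM uses only the first coordinate $z_j=w_j\cdot x+u_j\cdot t$ of $Z_j(t)$, one activation $g$, and random biases $b_j$. Its hypothesis space is
$$\mathcal H_g=\Big\{\sum_j\beta_j\,g(z_j+b_j):\beta\in\mathbb R^{n_h}\Big\}\subset\mathcal A .$$

## 3. What a standard ELM attains

**Assumption 1.** *The law of $\xi$ has infinite support. The biases are i.i.d., independent of the weights, with a density $\varpi$ bounded below on some interval. The activation $g$ is Borel, polynomially bounded, and not almost everywhere equal to a polynomial.*

This includes uniform or Gaussian weights with sigmoid, sine, ReLU or hard-limit neurons.

**Theorem 1.** *Suppose that Assumption 1 holds and $n_h/d^{\ell}\to\infty$. For every $p\in\mathcal P_\ell$ there is $s\in\mathcal H_g$ such that, for every $t$, $s(t,x)\to p(t)$ in probability over $x$ and the hidden layer.*

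*Proof.* It suffices to treat a monomial $t^\alpha$ of degree $n\le\ell$. For $Z\sim N(0,1)$, the function $\bar g(b)=\mathbb Eg(b+Z)$ is real-analytic. It is not a polynomial, since otherwise the Fourier transform of $g$ would be supported at the origin. Hence there is a smooth $\chi$, compactly supported in the interval of Assumption 1, with $\int\bar g^{(n)}\chi=1$. The function $G(z)=\int g(z+b)\chi(b)\,db$ has polynomially bounded derivatives, and $\mathbb EG^{(n)}(Z)=1$.

Put $\xi_j=\sqrt d\,u_j$. Monomials in $\xi_j$ are linearly independent. So some polynomial $\pi$ satisfies $\mathbb E[\pi(\xi_j)\xi_j^{\alpha'}]=\alpha!\,I[\alpha'=\alpha]$ for all $|\alpha'|\le n$. Take
$$\beta_j=n_h^{-1}d^{n/2}\pi(\xi_j)\chi(b_j)/\varpi(b_j).$$
We may assume $|x|^2/d\to1$ and $|x|_\infty\le\log d$. Given $x$, the variable $w_j\cdot x$ is then uniformly subgaussian and asymptotically $N(0,1)$. By Taylor's formula, the conditional mean of $s$ is
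$$d^{n/2}\,\mathbb E\big[\pi(\xi_1)G(w_1\cdot x+\xi_1\cdot t/\sqrt d)\big]=t^\alpha\,\mathbb EG^{(n)}(w_1\cdot x)+O(d^{-1/2})\to t^\alpha .$$
Its conditional variance is $O(d^n/n_h)\to0$. □

## 4. Approximation analysis for arbitrary activation functions

We split each neuron into a polynomial, a bounded remainder, and an exceptional set on which nothing is assumed. The remainders and exceptional sets behave as if the neurons were independent. This gives an approximation of the output law at a certain scale. We then show that the output is anti-concentrated at that same scale, which makes the approximation scale-free. The plan is related to the head and tail analysis of halfspaces in [14].

### 4.1. Preliminaries and notations

Throughout this section, $\ell\ge0$ is fixed and
$$n_h\le d^{\ell+1}/\log^{2\ell+7}d.\tag{2}$$
Put
$$\mu=d^{-1/2}\log d,\qquad K=5(\ell+1),\qquad m=K+1,\qquad \psi(u)=\min(u^2,1).$$
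Then $n_h\mu^{2(\ell+1)}\le\log^{-5}d$. The Ornstein–Uhlenbeck operator $T_\rho$ multiplies the Hermite component of degree $n$ by $\rho^n$.

Besides the Hanson–Wright inequality [15], we use four published results.

- **Carbery–Wright [16].** A nonconstant $P\in\mathcal P_K$ of a Gaussian vector satisfies $\mathbb P(|P-c|\le\lambda\,\mathrm{sd}(P))\le C_K\lambda^{1/K}$ for all $c$ and all $\lambda>0$.
- **Esseen [17].** For independent $X_j$ with independent copies $X_j'$, we have $\sup_c\mathbb P(|\sum X_j-c|\le1)\le C\big(\sum\mathbb E\psi(X_j-X_j')\big)^{-1/2}$.
- **Hypercontractivity [18].** Standard Gaussian vectors $Z,Z'$ with correlation $\rho\in[0,1)$ satisfy $\mathbb P(Z,Z'\in E)\le\gamma(E)^{2/(1+\rho)}$.
- **Matrix Chernoff [19].** For independent positive semidefinite $n\times n$ matrices $X_j$ of norm at most $a$, we have $\mathbb P(\|\sum X_j\|\ge u)\le n2^{-u/a}$ whenever $u\ge6\|\sum\mathbb EX_j\|$.

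For a set $S$ of neurons, let $W_S$ and $U_S$ be the stacked matrices. Let $V_j$ be $W_j$ with its rows projected onto $\ker W_S$. For $p\in\mathcal P_K$, let $\nu(p)$ be the Euclidean norm of its coefficients of degree greater than $\ell$. Note that $\nu(p(\cdot+a))\asymp\nu(p)$ for $|a|\le1$.

**Lemma 1.** *Fix $M$. Outside an event of negligible probability, the following hold.*

*(a) All entries of $U_j$ and of $W_jW_{j'}^\top-I[j=j']I_k$ have absolute value at most $\mu$.*

*(b) For all $|S|\le M$ and all $p_j\in\mathcal P_K$,*
$$\mathrm{Var}_x\sum_{j\notin S}p_j(V_jx)\ge c\sum_{j\notin S}\nu(p_j)^2 .$$

*Proof.* Part (a) follows from subgaussian tails and Hanson–Wright. Part (b) parallels a Gram matrix estimate in [11], and we use the decoupling idea of [20]. There are polynomially many sets $S$, so fix one and condition on $W_S$.

Let $v_{j1},\dots,v_{jk}$ be the rows of $V_j$. By the Wiener chaos expansion, the variance equals
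$$\sum_{n=1}^Kn!\,\Big|\sum_{j}\sum_{\mathbf i\in[k]^n}c_{j\mathbf i}\,v_{ji_1}\otimes\dots\otimes v_{ji_n}\Big|^2,\qquad c_{j\mathbf i}=\frac{\mathbb E\,\partial_{\mathbf i}p_j(V_jx)}{n!}.$$
The $c_{j\mathbf i}$ of order above $\ell$ arise from the coefficients of $p_j$ of degree above $\ell$ by a triangular map with bounded inverse. So it suffices to bound below the least eigenvalue of the Gram matrix of these tensors, for each $\ell<n\le K$.

Split the $d$ coordinates into $n$ nearly equal blocks. Project the $l$-th tensor factor onto the vectors of $\ker W_S$ supported in block $l$. This can only decrease the Gram matrix. Let $A_j$ have the $k^n$ projected tensors of neuron $j$ as its columns. Write $A_J$ for the concatenation over $j\in J$, and $A$ for the full concatenation.

The $A_j$ are independent. The factors of each column are independent too, so $\mathbb EA_jA_j^\top\preceq(k/d)^nI$. By Hanson–Wright, up to negligible probability,
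$$A_j^\top A_j=n^{-n}I+o(1),\qquad\|A_j^\top A_{j'}\|\le C\mu^n\quad(j\ne j').$$

Put $a=C'\log^{-5}d$ with $C'$ large. For disjoint $J,J'$, condition on $A_J$ and apply matrix Chernoff to the matrices $A_J^\top A_jA_j^\top A_J$, $j\in J'$. Replace by zero any of them whose norm exceeds $a$; on the event just described, none does. Up to negligible probability,
$$\|A_J^\top A_{J'}\|^2\le a\,(6\|A\|^2+\log^2d).$$

Let $\Lambda$ be the norm of $A^\top A$ with its diagonal blocks removed. Halve the index set recursively. This writes that matrix as a sum of $O(\log d)$ block-diagonal matrices, whose blocks have norms $\|A_J^\top A_{J'}\|$. Since $\|A\|^2\le2+\Lambda$, we get $\Lambda^2\le C\log^{-3}d\,(\Lambda+\log^2d)$. Hence $\Lambda\to0$. □

From now on the weights are fixed and satisfy Lemma 1. All $o(1)$ terms are uniform over such weights and over the activations.

### 4.2. Decomposition of one neuron

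For a Borel function $g:\mathbb R^k\to\mathbb R$, define
$$D(g)=\inf_{p\in\mathcal P_K}\int\psi(g-p)\,d\gamma .$$

**Lemma 2.** *The infimum is attained at some $p$. Put $E=\{|g-p|>1\}$ and $f=(g-p)I[E^c]$. Then*
$$|f|\le1,\qquad f\perp\mathcal P_K,\qquad D(g)=\gamma(E)+\|f\|_2^2 .$$
*Moreover, $\tau\mapsto D(g/\tau)$ is continuous and nonincreasing, and tends to 0 as $\tau\to\infty$.*

*Proof.* The objective is continuous in $p$ and is less than 1 at $p=0$. It tends to 1 as $\|p\|_2\to\infty$, because a nonzero polynomial is nonzero almost everywhere. So a minimizer exists.

For $q\in\mathcal P_K$ and real $\varepsilon$,
$$D(g)\le\int\psi(g-p-\varepsilon q)\,d\gamma\le\gamma(E)+\int_{E^c}(f-\varepsilon q)^2d\gamma ,$$
with equality at $\varepsilon=0$. Hence $\int fq\,d\gamma=0$.

For $\tau<\tau'$ we have $D(g/\tau')\le D(g/\tau)\le(\tau'/\tau)^2D(g/\tau')$. Dominated convergence gives the limit. □

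Next we show that finite differences detect $D(g)$. Let $Y_i^0,Y_i^1$, $i\le m$, be independent standard Gaussian vectors in $\mathbb R^k$. For $\omega\in\{0,1\}^m$ put
$$Y_\omega=m^{-1/2}\sum_iY_i^{\omega_i},\qquad\Delta g=\sum_\omega(-1)^{|\omega|}g(Y_\omega).$$
The operator $\Delta$ annihilates $\mathcal P_K$, and $\Delta g$ has a symmetric law.

**Lemma 3.** *There is $c=c(k,K)>0$ such that $\mathbb E\psi(\Delta g)\ge c\,D(g)$ for every Borel $g$.*

*Proof.* Write $D=D(g)$. We first treat small $D$. The Hermite component of degree $n$ contributes to $\mathbb E(\Delta f)^2$ with the multiplier
$$2^m\sum_{i=0}^m(-1)^i\binom mi(1-i/m)^n .$$
The sum is the probability that $n$ random balls occupy all of $m$ bins, which is at least $m!/m^m$ for $n\ge m$. Thus $\mathbb E(\Delta f)^2\ge c\|f\|_2^2$.

The set $E'=\{|g-p|>2^{-m-1}\}$ has measure at most $4^{m+1}D$. Let $\Omega$ be the event that at least two vertices $Y_\omega$ lie in $E'$. Distinct vertices have correlation at most $1-1/m$, so $\mathbb P(\Omega)\le CD^{1+1/(2m)}$.

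Outside $\Omega$ there are two cases. If a vertex lies in $E$, then $|\Delta g|\ge\frac12\ge|\Delta f|$. Otherwise $\Delta g=\Delta f$ and $|\Delta f|\le\frac32$. In both cases,
$$\psi(\Delta g)\ge\tfrac18\big(I[Y_{\mathbf 0}\in E]+(\Delta f)^2\big).$$
The right side is bounded, so $\mathbb E\psi(\Delta g)\ge cD-CD^{1+1/(2m)}$. This settles small $D$.

Since $D\le1$, it remains to show that $\mathbb E\psi(\Delta g)\to0$ along a sequence of functions forces $D(g)\to0$. We use self-correction, as in polynomial testing [21]. By changing the functions on sets of vanishing measure, we may assume that each is bounded.

For $h\in(\mathbb R^k)^m$, write $\omega\cdot h=\sum_i\omega_ih_i$ and $\Delta_hg(z)=\sum_\omega(-1)^{|\omega|}g(z+\omega\cdot h)$. The hypothesis says that $\Delta_hg(z)\to0$ locally in measure in $(z,h)$. Let $\approx$ mean that the difference tends to 0 in probability, uniformly over deterministic parameters in compact sets.

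Take independent centered Gaussian $h,h'$ with covariances in $\{I,2I,\dots,(m+1)I\}$. For $\omega\ne0$ the pair $(z+\omega\cdot h,h')$ is nondegenerate, so $\Delta_{h'}g(z+\omega\cdot h)\approx0$. Therefore
$$\Delta_{h'}g(z)\approx\Delta_h\Delta_{h'}g(z)\approx\Delta_hg(z).$$
Let $e(z)$ be the least median of $\Delta_hg(z)$ for standard $h$. By independence, $\Delta_{h'}g(z)\approx e(z)$. Also $e\to0$ locally in measure.

Fix $z$ and $v\in(\mathbb R^k)^m$. Take independent standard $h^0,\dots,h^m$, and put $h(\sigma)=h^0+\sum_i\sigma_ih^i$ for $\sigma\in\{0,1\}^m$. Exchanging the two sums gives
$$\sum_\sigma(-1)^{|\sigma|}\Delta_{h(\sigma)}g(z+\sigma\cdot v)=\sum_\omega(-1)^{|\omega|}\Delta_{(v_i+\omega\cdot h^i)_i}\,g(z+\omega\cdot h^0).$$
The left side is $\approx\Delta_ve(z)$, and the right side is $\approx\Delta_vg(z)$. So $\tilde g=g-e$ satisfies $\Delta_v\tilde g(z)\to0$ uniformly on compact sets.

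We finish with a Whitney-type smoothing. Let $\varrho$ be the convolution of a smooth compactly supported probability density with $m$ copies of the uniform density on the unit cube. Put $g^*=\tilde g-(\delta-\varrho)^{*m}*\tilde g$, where $\delta$ is the unit mass at 0. Then $\tilde g-g^*$ is an average of values $\Delta_v\tilde g$.

Differentiating a cube factor produces a unit difference. Hence every partial derivative of $g^*$ of order $m$ is an integral of values $\Delta_v\tilde g$ against a fixed compactly supported signed measure. These derivatives, and $\tilde g-g^*$, therefore tend to 0 uniformly on compact sets. If $p$ is the Taylor polynomial of $g^*$ of degree $K$ at 0, then $g-p\to0$ in $\gamma$-measure. □

### 4.3. Sums of neurons

Consider a jointly Gaussian family of at most $n_h$ vectors $Y_j$ of fixed dimension. Call it *nearly standard* if all entries of its mean, and of its covariance minus the identity, are $O(d^{-1/2}\log^Cd)$. We write $\mathbb E_0$ for expectation when the $Y_j$ are instead independent and standard.

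For $S$ of bounded size, the Gaussian density and regression formulas give two facts.

- **(F1)** The vector $Y_S$ leaves the box $\{|\zeta|_\infty\le\log d\}$ with negligible probability. In the box, its density is $1+o(1)$ times the standard density.
- **(F2)** Given $Y_S=\zeta$ in the box, the remaining family is nearly standard.

Call a system of vector-valued functions $f_j$ and sets $E_j$ *admissible* if
$$\sup_j\|f_j\|_\infty=O(1),\qquad f_j\perp\mathcal P_K,\qquad\sum_j\big(\gamma(E_j)+\|f_j\|_2^2\big)=O(1).$$
Put $B=\sum_jf_j(Y_j)$ and $N=\sum_jI[Y_j\in E_j]$. A superscript $S$ means that the indices in $S$ are omitted.

We will condition on the set of exceptional neurons. Let $E_S$ be the part of $\prod_{j\in S}E_j$ inside the box, and put $a_0=\sum_j\gamma(E_j)$. Then $\sum_S\gamma(E_S)\le e^{a_0}$. By (F1), every random variable $\Phi\in[0,1]$ satisfies, for fixed $M$,
$$\mathbb E\big[\Phi\,I[N\le M]\big]=\sum_{|S|\le M}\int_{E_S}\mathbb E\big[\Phi\,I[N^S=0]\mid Y_S=\zeta\big]d\gamma(\zeta)+o(1).\tag{3}$$
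Moreover $\mathbb P(N>M)\le a_0/M+o(1)$.

**Lemma 4.** *For a nearly standard family and an admissible system, $\mathbb E|B|^2=O(1)$. Uniformly over functions $\varphi$ whose supremum norm and Lipschitz constant are $O(1)$,*
$$\mathbb E\,\varphi(B)I[N=0]=\mathbb E_0\,\varphi(B)I[N=0]+o(1).$$

*Proof.* Expand a fixed mixed moment of $(B,N)$ and group the factors with equal indices. Each term is then a product of functions of distinct $Y_j$. Call such a function *simple* if it is a single coordinate of $f_j$. For each other type of function, the $L^1$ norms have sum $O(1)$ over $j$. By (F1), the terms without simple factors contribute the same under $\mathbb E$ and $\mathbb E_0$, up to $o(1)$.

Terms with $q\ge1$ simple factors vanish under $\mathbb E_0$. Under $\mathbb E$ we use a Hermite rank bound of the type introduced by Taqqu [22]. Condition on the other variables of the term, lying in the box. By (F2), the arguments of the simple factors have a nearly standard law $N(a,I+\Gamma)$. Their product $F$ has only Hermite components of degree at least $q(K+1)$.

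Put $\rho=d^{-1/5}$, and let $L$ be the density of $N(a/\rho,I+\Gamma/\rho^2)$ with respect to $\gamma$. Then $\|L\|_2\to1$, and the conditional mean of $F$ equals $\int(T_\rho F)L\,d\gamma=O(\rho^{q(K+1)})$. Summing over all indices gives $O\big((n_h\rho^{K+1})^q\big)+o(1)=o(1)$.

Thus every fixed mixed moment agrees up to $o(1)$. Under $\mathbb E_0$, independence and admissibility bound every exponential moment of $(B,N)$. So each subsequence has a further subsequence on which the independent model converges, with all its moments, to a law determined by its moments. The dependent model converges to the same law. Weak convergence is uniform over bounded Lipschitz functions, and $I[N=0]=(1-N)_+$. □

Fix $R>0$. The next lemma is a Kolmogorov–Rogozin inequality that tolerates an arbitrarily large polynomial part.

**Lemma 5.** *Let $s=\sum_jg_j(Z_j(t))$ with $\sum_jD(g_j)=H$, where $H>0$ is fixed. Uniformly over $|t|\le R$ and $c\in\mathbb R$,*
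$$\mathbb P_x(|s(t,x)-c|\le1)^{2^m}\le C\,H^{-1/2}+o(1),$$
*where $C$ depends only on $k$ and $K$.*

*Proof.* Take independent $y_i^0,y_i^1\sim N(0,I_d)$ and put $x_\omega=m^{-1/2}\sum_iy_i^{\omega_i}$. Apply Cauchy–Schwarz once for each $i$, as in the decoupling argument of [23]. This shows that the left side is at most the probability that $|s(t,x_\omega)-c|\le1$ for all $\omega$.

On that event $|\sum_j\Delta g_j(Y_j)|\le2^m$, where
$$Y_j=\big(W_jy_i^{b}+U_jt/\sqrt m\big)_{i\le m,\ b\in\{0,1\}}$$
is a nearly standard family.

Decompose each $g_j$ by Lemma 2. Let $E_j^*$ be the set on which some vertex of the cube lies in $E_j$. The system $(\Delta f_j,E_j^*)$ is admissible, and $\Delta g_j=\Delta f_j$ outside $E_j^*$.

Take a Lipschitz $\varphi$ with $I[|u|\le2^m]\le\varphi(u)\le I[|u|\le2^m+1]$. Apply (3) to $\Phi=\varphi(\sum_j\Delta g_j)$ under both $\mathbb E$ and $\mathbb E_0$. In each inner expectation, the argument of $\varphi$ is a constant plus $B^S$. By (F2) and Lemma 4, the inner expectations agree up to $o(1)$. Since $M$ is arbitrary, $\mathbb E\Phi=\mathbb E_0\Phi+o(1)$.

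A symmetric variable $X$ satisfies $\mathbb E\psi(X-X')\ge\frac12\mathbb E\psi(X)$. Esseen's inequality and Lemma 3 therefore give $\mathbb E_0\Phi\le CH^{-1/2}$. □

A *ramp* is a function $\varphi(u)=\min((u-c)_+,1)$. The next lemma shows that small shifts of the neurons cannot be detected, even jointly with a polynomial.

**Lemma 6.** *Let $Y_j=V_jx+a_j$ and $Y_j'=V_jx+a_j'$ be nearly standard families. Let $(B,N)$ and $(B',N')$ be their sums for one real-valued admissible system. Uniformly over ramps $\varphi$ and polynomials $P(x)$ of degree at most $K$,*
$$\mathbb E\,\varphi(P+B)I[N=0]=\mathbb E\,\varphi(P+B')I[N'=0]+o(1).$$

*Proof.* Take hat functions $\chi_u$ centered on a grid of mesh $\varepsilon$ covering $[-L,L]$. Then
$$\Big|\varphi(P+B)-\sum_u\varphi(P+u)\chi_u(B)\Big|\le\varepsilon+I[|B|>L],$$
and likewise for $B'$. Both $B$ and $B'$ have bounded second moments. It therefore suffices to fix one hat $\chi$ and prove
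$$\mathbb E\,\varphi(P)(F-F')=o(1),\qquad F=\chi(B)I[N=0],\quad F'=\chi(B')I[N'=0].$$
For fixed $\rho<1$, the absolute value of this expectation is at most
$$\|\varphi(P)-T_\rho\varphi(P)\|_1+\|T_\rho(F-F')\|_2 .\tag{4}$$

The first term is controlled by the standard noise stability of polynomial thresholds. If $x,\hat x$ have correlation $\rho$, then $\mathbb E(P(x)-P(\hat x))^2\le2K(1-\rho)\mathrm{Var}\,P$. By Carbery–Wright and Chebyshev, any given level separates $P(x)$ from $P(\hat x)$ with probability at most $C\lambda^{1/K}+2K(1-\rho)/\lambda^2$, for every $\lambda>0$. A ramp is an average of thresholds. So the first term tends to 0 as $\rho\to1$, uniformly in $P$ and $d$.

The square of the second term is $\mathbb E[(F-F')(x)\,(F-F')(\tilde x)]$. Here $\tilde x=\rho^2x+\sqrt{1-\rho^4}\,x'$, with $x'$ an independent copy of $x$. Consider the term $\mathbb E[F(x)F'(\tilde x)]$. Apply Lemma 4 to the nearly standard family
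$$\Big(V_jx+a_j,\ \ V_jx'+\frac{a_j'-\rho^2a_j}{\sqrt{1-\rho^4}}\Big).$$
Use the functions $\big(f_j(y_1),\,f_j(\rho^2y_1+\sqrt{1-\rho^4}\,y_2)\big)$ and the unions of the two corresponding exceptional sets. The resulting $\mathbb E_0$-value does not involve $a_j$ or $a_j'$. The other three terms have the same value up to $o(1)$, so the four terms cancel. Let $d\to\infty$ and then $\rho\to1$ in (4). □

### 4.4. The polynomial barrier

**Theorem 2.** *Fix $\ell,k,r,R$ and $\varepsilon>0$, and assume (2). With probability tending to 1 over the hidden weights, the following holds. For every $s\in\mathcal A$ there is a random polynomial $Q$ on $\mathbb R^r$, of degree at most $\ell$, such that*
$$\sup_{|t|\le R}\ \sup_{c\in\mathbb R}\ \big|\mathbb P_x(s(t,x)>c)-\mathbb P(Q(t)>c)\big|\le\varepsilon .$$

*Proof.* We prove the bound with a constant multiple of $\varepsilon$, the constant depending only on $r$ and $\ell$. Choose $H$ so that the probability in Lemma 5 is at most $\varepsilon$ for large $d$. Put $M=\lceil4H/\varepsilon\rceil$, and take weights satisfying Lemma 1.

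*Step 1: construction.* Suppose first that $\sum_jD(g_j)\le H$. Lemma 2 gives polynomials $p_j$ and an admissible system $(f_j,E_j)$. For $|S|\le M$ and $j\notin S$, put
$$C_j=W_jW_S^\top(W_SW_S^\top)^{-1},\qquad h_j^S(t)=(U_j-C_jU_S)\,t .$$
Thus $h_j^S(t)$ is the shift of neuron $j$ caused by $t$ when $x$ is adjusted to keep the neurons in $S$ unchanged. It is linear in $t$, and it is $O(\mu)$ for $|t|\le R$.

Draw $x$ and let $S=\{j:W_jx\in E_j\}$. If $|S|>M$, put $Q=0$. Otherwise put
$$Q(t)=s(0,x)+\sum_{j\notin S}\sum_{n=1}^{\ell}\frac1{n!}\big((h_j^S(t)\cdot\nabla)^np_j\big)(W_jx).$$

*Step 2: comparison on ramps.* We claim that, for large $d$,
$$|\mathbb E\varphi(s(t,x))-\mathbb E\varphi(Q(t))|\le\varepsilon\quad\text{for all ramps }\varphi\text{ and all }|t|\le R.\tag{5}$$
Apply (3) to $\varphi(s(t,x))$ with the family $Z_j(t)$, and to $\varphi(Q(t))$ with the family $Z_j(0)$. The events $N>M$ cost at most $\varepsilon/2+o(1)$. It remains to compare the inner expectations, uniformly in $(S,\zeta)$.

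Given $Z_S(t)=\zeta$, the other neurons are jointly distributed as $V_jx+C_j\zeta+h_j^S(t)$, with $x$ standard Gaussian. Let $(B_t,N_t)$ be the sums over this family, and put
$$P(x)=\sum_{j\in S}g_j(\zeta_j)+\sum_{j\notin S}p_j\big(V_jx+C_j\zeta+h_j^S(t)\big).$$
Expand the second sum in the shifts $h_j^S(t)$, and let $\mathcal R$ collect the terms of order above $\ell$. The two inner expectations are
$$\mathbb E\,\varphi(P+B_t)I[N_t=0]\qquad\text{and}\qquad\mathbb E\,\varphi(P-\mathcal R+B_0)I[N_0=0].$$
By Lemma 6, the first equals $\mathbb E\,\varphi(P+B_0)I[N_0=0]+o(1)$.

The remainder of neuron $j$ depends only on the coefficients of $p_j$ of degree above $\ell$. By Cauchy–Schwarz and Lemma 1(b),
$$\|\mathcal R\|_2\le C\mu^{\ell+1}\sum_{j\notin S}\nu(p_j)\le C\sqrt{n_h}\,\mu^{\ell+1}\,\mathrm{sd}(P)\le\varepsilon_d\,\mathrm{sd}(P),$$
where $\varepsilon_d=C\log^{-5/2}d$.

If $\mathrm{sd}(P)\le\varepsilon_d^{-1/2}$, removing $\mathcal R$ changes the expectation by at most $\varepsilon_d^{1/2}$. Otherwise, note that removing it matters only when
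$$|P-c|\le1+|B_0|+|\mathcal R|,$$
where $c$ is the foot of the ramp. The right side has mean $O(\varepsilon_d^{1/2}\mathrm{sd}(P))$. So it is below $\varepsilon_d^{1/4}\mathrm{sd}(P)$ with probability $1-o(1)$. By Carbery–Wright, the displayed event has probability $o(1)$. This proves (5).

Apply (5) to $s/\tau$ and rescale. Whenever $\sum_jD(g_j/\tau)\le H$, we obtain a random $Q_\tau\in\mathcal P_\ell$ such that, for all $c$ and all $|t|\le R$,
$$\mathbb P(s(t,x)>c+\tau)-\varepsilon\le\mathbb P(Q_\tau(t)>c)\le\mathbb P(s(t,x)>c-\tau)+\varepsilon .\tag{6}$$

*Step 3: choice of scale.* Now let $s\in\mathcal A$ be arbitrary. If $\sum_jD(g_j/\tau)=H$ for some $\tau$, Lemma 5 gives $\mathbb P(|s(t,x)-c|\le\tau)\le\varepsilon$. Then (6) gives the conclusion with error $2\varepsilon$.

Otherwise, by Lemma 2, (6) holds for every $\tau>0$. Choose $q=\dim\mathcal P_\ell$ points of the ball whose values determine a polynomial in $\mathcal P_\ell$. By (6), there is $L$ such that $\mathbb P(|Q_\tau|>L)\le4\varepsilon$ at each of these points, for all $\tau\le1$. Replace $Q_\tau$ by 0 whenever this happens at one of the points.

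The modified polynomials have bounded coefficients. So, with $d$ fixed, they have a subsequential limit $Q$ in law as $\tau\to0$. Passing to the limit in (6) gives error at most $(4q+1)\varepsilon$ at every common continuity point $c$. Right-continuity extends the bound to all $c$. □

### 4.5. Consequences for multi-class AUC

**Theorem 3.** *Let $\mathcal F$ be $\mathcal H_g$ or $\mathcal A$.*

*(a) Under (2),*
$$\sup_{s_i\in\mathcal F}AUC_M\le AUC_M^*-\delta_\ell^2/4+o_{\mathbb P}(1).$$

*(b) Under the hypotheses of Theorem 1, whether or not (2) holds,*
$$\sup_{s_i\in\mathcal F}AUC_M\ge AUC_M^*-\delta_\ell-o_{\mathbb P}(1).$$

*(c) Under both sets of hypotheses, for any laws $\mathcal D_\pm$ and any cost ratio $\lambda\ge0$,*
$$\sup_{s\in\mathcal F,\,c}\big[\mathbb P(s_+>c)-\lambda\,\mathbb P(s_->c)\big]\ \to\ \sup_{p\in\mathcal P_\ell}\big[\mathcal D_+(p>0)-\lambda\,\mathcal D_-(p>0)\big]$$
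*in probability.*

*Proof.* Choose $R$ so that each law involved gives mass at most $\varepsilon$ to $\{|t|>R\}$. By Theorem 2, the laws of $s(t,x)$ and $Q(t)$ are within $2\varepsilon$ in Kolmogorov distance under each class.

(a) Fix one binary subtask. It follows that $AUC(s)$ is within $4\varepsilon$ of the AUC of the randomized score that draws a new $Q$ for each instance. Call the excess risk of this score $\mathcal E$, and let $e_\theta$ be its integrand in (1).

We compare with using one draw of $Q$ for both instances. Put
$$a_\theta=\mathbb P\big(\eta(t)>\theta\ge\eta(t'),\ Q(t)\le Q(t')\big).$$
Take an independent copy $(\tilde Q,\tilde t,\tilde t')$. If the event holds for both triples, then $Q(t)\le\tilde Q(\tilde t')$ or $\tilde Q(\tilde t)\le Q(t')$. Since $\mathbb P(\eta(t)>\theta\ge\eta(t'))\le\frac14$, we get
$$a_\theta^2\le2\cdot2e_\theta\cdot\tfrac14=e_\theta .$$
By (1) and Cauchy–Schwarz, the mean excess risk of a single draw of $Q$ is at most $4\int a_\theta\,d\theta\le2\sqrt{\mathcal E}$. So $\mathcal E$ is at least one quarter of the square of the infimal excess risk over $\mathcal P_\ell$. Average over the subtasks and use Jensen's inequality.

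(b) The case $\ell=0$ is covered by $s=0$. Let $\ell\ge1$ and $p\in\mathcal P_\ell$. Choose $v$ such that $v\cdot t\ne v\cdot t'$ almost surely on $\{t\ne t'\}$. For all but countably many $\varepsilon$, the scores $p\pm\varepsilon\,v\cdot t$ almost surely have no ties between distinct points. Their average AUC tends to $AUC(p)$ as $\varepsilon\to0$. We may therefore assume that $p$ has no such ties. Theorem 1 and (1) then give $AUC(s)\to AUC(p)$ in probability.

(c) Up to $2(1+\lambda)\varepsilon$, the value of $(s,c)$ is the average over $Q$ of the value of the polynomial $Q-c$. This gives the upper bound. For the lower bound, apply Theorem 1 and let $c\downarrow0$ through points that are not atoms of $p(t)$. □

Suppose $1\le\kappa<\infty$. Then a standard ELM approaches the Bayes $AUC_M$ once $n_h/d^{\kappa}\to\infty$. If $n_h\le d^{\kappa}/\log^{2\kappa+5}d$, a fixed gap remains for all activations. If $\kappa=\infty$, no polynomial width suffices.

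The quantities in (c) form the support function of the ROC convex hull. So between consecutive integer powers of $d$, the freedom to design every neuron gains nothing in the limit, at any cost ratio.

The upper bounds hold for all output layers at once. They therefore apply to the algorithms of [1], to weighted ELMs, and to any linear combination of ELM scores with total width $n_h$, whatever the sample size and the class imbalance.

## 5. Examples

### 5.1. Boolean concepts

Let $t$ be uniform on $\{\pm1\}^r$, and let the label be a nonconstant Boolean function of $t$. There are finitely many orderings of the cube. Hence $\kappa$ is the least degree of a polynomial that represents the function in sign, which is its order in the sense of Minsky and Papert [24].

Majority therefore has width exponent 1, and parity has exponent $r$. By comparison, $r$ tuned hard-limit neurons rank parity perfectly.

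### 5.2. Two tuned neurons against polynomially many random ones

Let $t\sim N(0,I_2)$, and call an instance positive when $t_1,t_2>0$. The score $I[t_1>0]+I[t_2>0]$ has AUC 1.

Suppose that polynomials of some fixed degree had AUC tending to 1. After subtracting suitable thresholds and normalizing, a subsequence would converge to a nonzero polynomial $p$ that is nonnegative on the quadrant and nonpositive outside it. Write $p=t_1^a\tilde p$ with $\tilde p(0,\cdot)\not\equiv0$. The sign change across the positive half of the line $t_1=0$ forces $a$ to be odd. The absence of a sign change across the negative half forces $a$ to be even.

Hence $\kappa=\infty$. At every polynomial width, the best AUC in $\mathcal A$ stays bounded away from 1.

### 5.3. Interleaved classes

Let $r=1$, and let class $i$ be uniform on the points $(i+an_c)/(Ln_c)$ for $0\le a<L$. A tuned layer of $Ln_c$ hard-limit neurons attains $AUC_M=1$.

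The masses that two classes give to an interval differ by at most $1/L$. A set $\{p>c\}$ with $p\in\mathcal P_\ell$ is a union of at most $\ell+1$ intervals. An AUC exceeds $\frac12$ by at most the Kolmogorov distance between the two score laws. Under (2), Theorem 2 thus gives
$$\sup_{s_i\in\mathcal A}AUC_M\le\frac12+\frac{\ell+1}{L}+o_{\mathbb P}(1).$$
Theorem 2 is uniform over $|t|\le1$, so $L$ may tend to infinity with $d$, however slowly. In that case every random layer of polynomial width is asymptotically no better than chance.

## 6. Conclusion and future work

In the presence of many irrelevant Gaussian attributes, the ranking power of a random hidden layer is governed by the integer part of $\log n_h/\log d$. This holds for all measurable neurons of bounded fan-in and for all output weights. Within such layers, the exponent can be improved only by changing how the hidden directions are chosen.

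Three limitations remain. First, Theorem 2 covers every polynomial width, but it gives no convergence rate and no exponential lower bound. Second, for $\ell<\kappa$ we determine the ROC convex hull exactly, but we locate the $AUC_M$ gap only between $\delta_\ell^2/4$ and $\delta_\ell$. Third, the irrelevant attributes are Gaussian. Some continuity assumption on them is necessary, because one generic projection is injective on a finite domain. It would be useful to know which continuous laws suffice.
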